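\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Per}{\operatorname{Per}}

\begin{document}
\pagestyle{plain}
\title{Crystallization and branching of fibres in multi-material shape optimization of inextensible rods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal distribution of a stiff and a soft material in the circular cross-section of a rod, for the perimeter penalized bending-torsion functional of Dondl, Maione and Wolff-Vorbeck. Their computations produce evenly spaced fibre strands in some cases and branched fingers in others, as seen in plant stems. We prove that both phenomena occur for global minimizers as the weight $\gamma$ of the perimeter tends to zero. We first identify the sharp correction, of order $\gamma^{2/3}$, to the relaxed energy. We then solve the limit problem exactly when a small amount of one material gathers at the periphery, and when the contrast is low. In these regimes minimizers crystallize into identical, equally spaced wedges, whose shape and asymptotic number are explicit. In other regimes we show that minimizers must branch.
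\end{abstract}
\maketitle

\section{Introduction}

Many stems and petioles have to carry a load without bending, and yet twist easily in the wind \cite{Vogel}. A common way to combine the two demands is a ring of separate, evenly spaced strands of stiff tissue embedded in a soft one. It is natural to ask whether mechanical optimality alone explains this regular arrangement, and what fixes the number and the shape of the strands.

Dondl, Maione and Wolff-Vorbeck \cite{DMW} proposed a variational model for this question. As in their numerical experiments, we take a circular cross-section $S$, normalized to be the unit disc. The soft and the stiff material have relative moduli $u_0=c\in(0,1)$ and $u_1=1$. A design is an element of
\[
\mathcal U:=\Big\{\varphi\in BV(S;\{0,1\}):\int_S\varphi\dd x=m|S|\Big\},\qquad m\in(0,1),
\]
and its torsional rigidity is
\[
D_T(\varphi):=\min_{w\in W^{1,2}(S)}\int_S u_\varphi\,|\nabla w+x^\perp|^2\dd x .
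\]
The principal bending rigidities $D_{\rm mean}\pm RM$, with $RM\ge0$, are the eigenvalues of $\int_Su_\varphi\,(x-\bar x)\otimes(x-\bar x)\dd x$, where $\bar x$ is the centroid of the density $u_\varphi$. The problem is to minimize over $\mathcal U$ the functional
\begin{equation}\label{J}
J_\gamma(\varphi):=D_T(\varphi)-2\beta D_{\rm mean}(\varphi)+\sigma RM(\varphi)+\gamma\Per(\{\varphi=1\}),
\end{equation}
where $\beta\in\R$, $\sigma\ge0$, $\gamma>0$, and the perimeter is taken in $\R^2$. Up to normalization, this is the sharp interface functional of \cite{DMW} with a positive weight on torsion. For $\beta>0$ it rewards a high \emph{twist-to-bend ratio}, and for $\beta<0$ it rewards flexibility in both modes. \emph{When $\beta<0$, and only then, we add the constraint $\bar x=0$ to the definition of $\mathcal U$.} Minimizers exist, by compactness in $BV$ and the $L^1$-continuity of the rigidities \cite[Section 3]{DMW}.

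The descent method of \cite{DMW} finds, for a positive $\beta$, fibre strands evenly distributed along $\partial S$, more of them when $\gamma$ is smaller. For a negative $\beta$ it finds deep grooves, with fingers that branch when $\gamma$ is smaller. These are computed stationary states, and the analysis in \cite{DMW} does not address the geometry of minimizers. We prove the following as $\gamma\to0$.
\begin{itemize}
\item \emph{Sharp energy expansion} (Theorem \ref{thm:exp}). For all $c,m$, and all $\beta$ but one,
\[
\min J_\gamma=J_*+\Lambda\gamma^{2/3}+o(\gamma^{2/3}),
\]
where $J_*$ is the relaxed minimum and $\Lambda>0$ is given by a limit problem on a strip.
\item \emph{Crystallization} (Theorem \ref{thm:cryst}, the main result). Let $\beta>c$ and $m$ be small, or $\beta<1/c$ and $m$ be close to $1$, or $\beta\neq1$ and $c$ be close to $1$. Then, at the scale $\gamma^{1/3}$, minimizers converge to a periodic array of identical wedges of explicit shape. Their number is
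\[
N=(2\pi+o(1))\,(\bar a/\gamma)^{1/3},
\]
with $\bar a$ given in \eqref{a}. The constant $\Lambda$ is explicit as well. The parameters $c,m,\beta$ stay fixed in the limit.
\item \emph{Branching} (Theorem \ref{thm:branch}). In other regimes, for instance for $\beta\le0$ and small $c$, designs with a fixed number of fingers are not optimal. The number of fingers of a minimizer varies with the radius at leading order.
\end{itemize}

For $\gamma=0$, problems like \eqref{J} lead to infinitely fine laminates, and their relaxation is classical \cite{GKR,MT}. For the role of the perimeter in existence and regularity we refer to \cite{AB}, and for the local analysis of concentric two-phase designs to \cite{Cav}. Small perimeter penalizations in elastic design were studied by Kohn and Wirth \cite{KW1,KW2} and by Potthoff and Wirth \cite{PW}. They obtain energy scaling laws, which give the excess energy up to a constant factor and do not identify the pattern. The exponent $2/3$ goes back to the model of Kohn and M\"uller \cite{KM} for twin branching (see also \cite{Conti}), and our limit problem is of that type. The existence of a sharp constant, after an anisotropic rescaling, was proved for ferromagnets by Otto and Viehmann \cite{OV}.

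Periodicity of minimizers is known for several models of phase separation. We mention \cite{Mu} in one dimension, \cite{DR} in higher dimensions, and the recent works \cite{Reg,Cal} on Ohta--Kawasaki lamellae, where calibrations are used. The closest result is that of Giuliani and M\"uller \cite{GM}, who show by reflection positivity that straight stripes minimize a Kohn--M\"uller energy with a soft boundary condition. In these works the optimal pattern depends on one variable. Here the volume fraction and the locally preferred spacing both vary along the fibres, and the optimal pattern depends on two variables. We are not aware of an earlier proof of crystallization for a perimeter penalized two-material design problem.

Our blow-up argument uses translation invariant measures on patterns, following Alberti and M\"uller \cite{AM} and Sandier and Serfaty \cite{SS}. The main new ingredient is a calibration made of two total derivatives. One is a Hardy inequality for the warping function. The other comes from the observation that the normalized warping function solves a forced Burgers equation. Together they show that creating or removing fibres costs more than adapting the spacing can gain.

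The material is arranged as follows. Section \ref{sec:model} describes the relaxed design and the limit problem. Section \ref{sec:limit} proves the energy expansion. Crystallization is the subject of Section \ref{sec:cryst}, and branching that of Section \ref{sec:branch}.

\section*{Notation}

\begin{itemize}
\item $(r,\omega)$ are polar coordinates, $x^\perp=re_\omega$, and a prime denotes $\mathrm d/\mathrm dr$.
\item The index $i\in\{0,1\}$ is the \emph{phase}. If $\varphi$ takes values in $\{0,1\}$, then $u_\varphi$ equals $u_i$ on $\{\varphi=i\}$, and likewise for other indexed quantities.
\item $N_\varphi(r)$ is half the number of jumps of $\varphi$ along the circle of radius $r$, that is, the number of fibres crossing it. By slicing, $2\int_0^1N_\varphi\dd r\le\Per(\{\varphi=1\})$.
\item A random field $F(r,y)$ is \emph{stationary} if its law is invariant under translations in $y$. Its expectation $\E[F]$ is then a function of $r$ alone.
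\end{itemize}

\section{The relaxed design and the limit model}\label{sec:model}

\subsection{The relaxed design}

For $B\in\R$, define $z:(0,1]\to[c,1]$ and $\theta:(0,1]\to[0,1]$ by
\begin{equation}\label{z}
z(r)^2=\min\Big\{1,\max\Big\{c^2,\ \beta c+\frac B{r^2}\Big\}\Big\},\qquad \frac1z=\theta+\frac{1-\theta}c .
\end{equation}
The mean of $\theta$ over $S$ is continuous and nondecreasing in $B$, with limits $0$ and $1$, and it is strictly increasing while it lies in $(0,1)$. We fix the unique $B$ for which it equals $m$. Then $B$ has the sign of $\beta_0-\beta$, where
\[
\beta_0:=\frac{c}{(1-m+mc)^2}.
\]
\emph{We assume throughout that $\beta\ne\beta_0$.} The function $\theta$ is monotone. Near the centre it equals $1$ if $\beta<\beta_0$ (a stiff core) and $0$ if $\beta>\beta_0$ (a soft core). The \emph{mixing zone} is
\[
I=(r_-,r_+):=\{r\in(0,1):0<\theta(r)<1\},\qquad 0<r_-<r_+\le1 .
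\]
An endpoint of $I$ where $\theta\in\{0,1\}$ is called a \emph{tip}. Thus $r_-$ is always a tip, and so is $r_+$ if $r_+<1$.

We set $\theta_1:=\theta$, $\theta_0:=1-\theta$ and
\[
p_i:=r^2\Big(\frac z{u_i}-1\Big),\qquad f:=p_0-p_1=\frac{1-c}c\,r^2z,\qquad H:=f\theta_0\theta_1 ,
\]
so that $p_0=f\theta_1$, $p_1=-f\theta_0$ and $H=\theta_i|p_i|$. On $\bar I$ these functions are analytic and $z'\neq0$. Hence $H$ is positive on $\bar I$, except for simple zeros at the tips. Neither $p_i$ is constant on $I$, because an identity $\beta cr^4+Br^2=u_i^2(r^2+p)^2$ forces $p=B=0$. The constants in our results are expressed through
\begin{equation}\label{a}
a(r):=\frac r{12}\sum_{i=0}^1u_i\,\theta_i^3\,(p_i')^2,\qquad \bar a:=\frac1{|I|}\int_Ia\dd r,\qquad L:=\bar a^{-1/3}
\end{equation}
and $J_*:=\int_Sr^2\big(z-\beta(c+(1-c)\theta)\big)\dd x$.

The next lemma is the classical duality bound, with its remainder kept.

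\begin{lemma}\label{lem:id}
Let $g:=\frac{1-c}c(r^2z^2-\beta cr^2-B)$. For $\varphi\in\mathcal U$ and $w\in W^{1,2}(S)$,
\begin{multline}\label{id}
\int_Su_\varphi\big(|\nabla w+x^\perp|^2-\beta r^2\big)\dd x\\
=J_*+\int_Su_\varphi\Big((\partial_rw)^2+\frac{(\partial_\omega w-p_\varphi)^2}{r^2}\Big)\dd x+\int_Sg\,(\varphi-\theta)\dd x .
\end{multline}
The last integrand is nonnegative and vanishes for $r\in I$. Moreover,
\begin{equation}\label{bend}
-2\beta D_{\rm mean}(\varphi)+\sigma RM(\varphi)\ge-\beta\int_Su_\varphi r^2\dd x,
\end{equation}
with equality if $\varphi$ is invariant under a rotation of finite order at least three.
\end{lemma}

\begin{proof}
Completing the square gives
\[
u_\varphi\Big(\frac{\partial_\omega w}r+r\Big)^2=u_\varphi\frac{(\partial_\omega w-p_\varphi)^2}{r^2}+2z\,\partial_\omega w+2r^2z-\frac{r^2z^2}{u_\varphi},
\]
and $z\,\partial_\omega w$ has integral zero. Write $1/u_\varphi=\varphi+(1-\varphi)/c$ and $u_\varphi=c+(1-c)\varphi$. Then $2r^2z-r^2z^2/u_\varphi-\beta r^2u_\varphi$ is affine in $\varphi$ with slope $g+B(1-c)/c$, and its value at $\theta$ is the integrand of $J_*$. Since $\int_S(\varphi-\theta)\dd x=0$, we obtain \eqref{id}. By \eqref{z}, we have $g=0$ on $I$, $g\ge0$ where $\theta=0$, and $g\le0$ where $\theta=1$.

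Inequality \eqref{bend} follows from $2D_{\rm mean}=\int_Su_\varphi(r^2-|\bar x|^2)\dd x$ and $\beta|\bar x|^2\ge0$. The rotational symmetry implies $\bar x=0$ and $RM=0$.
\end{proof}

\subsection{Stationary patterns}

If the angle and the warping function $w$ are both magnified by $\gamma^{-1/3}$, the second square in \eqref{id} turns into a constraint. This suggests the following limit model.

\begin{definition}
A \emph{pattern} is a stationary random pair $(\chi,W)$ on $I\times\R$, with $\chi\in\{0,1\}$ and $W$ of class $W^{1,2}$ on bounded subsets, such that
\[
\partial_yW=p_\chi,\qquad W(r_-,\cdot)=0,
\]
and such that the energy
\[
\En:=\En_{\rm el}+2\int_In(r)\dd r,\qquad \En_{\rm el}:=\int_Ir\,\E\big[u_\chi(\partial_rW)^2\big]\dd r,
\]
is finite. Here $2n(r)$ is the expected number of jumps of $\chi(r,\cdot)$ in $[0,1)$. We extend $\chi$ by $\theta(r)\in\{0,1\}$ to $r\in(0,1)\setminus I$.
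\end{definition}

For a deterministic pair which is periodic in $y$, we define $\En$ in the same way, with averages over a period in place of expectations. The basic example is the \emph{wedge pattern}
\begin{equation}\label{wedge}
\chi_*(r,y):=\one_{\{\operatorname{dist}(y,L\mathbb Z)<L\theta(r)/2\}},\qquad W_*(r,y):=\int_0^yp_{\chi_*}\dd y,
\end{equation}
which becomes stationary after a uniform random translation. On each interval of constancy of $\chi_*(r,\cdot)$, with phase $i$ and midpoint $\bar y$, we have $W_*=p_i(y-\bar y)$ and $\partial_rW_*=p_i'(y-\bar y)$. Hence
\begin{equation}\label{Ewedge}
\En(\chi_*,W_*)=\int_I\Big(aL^2+\frac2L\Big)\dd r=\frac{3|I|}L .
\end{equation}

Now let $(\chi,W)$ be any pattern. Since $W$ is uniformly Lipschitz in $y$, it has a representative which is continuous on $\bar I\times\R$. Stationarity gives $0=\E[\partial_yW]=f(\theta-\E[\chi])$. Therefore $\E[\chi]=\theta$ and $\E[|\partial_yW|]=2H$. If $r_+$ is a tip, it follows that $W(r_+,\cdot)$ is a random constant $w_+$. Otherwise we put $w_+:=0$. We define
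\[
b(r):=w_+\frac{\log(r/r_-)}{\log(r_+/r_-)},\qquad U:=W-b .
\]
The field $U$ is stationary and vanishes at the tips. The Cauchy--Schwarz and Hardy inequalities give
\begin{equation}\label{hardy}
\E[U^2]=o(|r-r_\pm|)\quad\text{at each tip }r_\pm,\qquad \int_I\frac{\E[U^2]}{H^2}\dd r<\infty .
\end{equation}

\begin{lemma}\label{lem:int}
For a.e.\ $r\in I$, almost surely, the maximal intervals of constancy of $\chi(r,\cdot)$ are bounded and form a locally finite partition of $\R$. On each interval of phase $i$, the function $\partial_rW(r,\cdot)$ is affine with slope $p_i'(r)$.
\end{lemma}

\begin{proof}
Local finiteness follows from $n(r)<\infty$. For a.e.\ $y_1<y_2$, the function
\[
r\mapsto W(r,y_2)-W(r,y_1)-p_i(r)(y_2-y_1)
\]
belongs to $W^{1,2}(I)$, so its derivative vanishes a.e.\ on its zero set. This set contains a.e.\ $r$ for which $\chi(r,\cdot)=i$ on $(y_1,y_2)$. Fubini's theorem gives the assertion on the slope.

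For a.e.\ $r$ both slopes are nonzero. An unbounded interval would then make $R^{-1}\int_{-R}^R(\partial_rW)^2\dd y$ tend to infinity with $R$. The expectation of this quantity is finite and independent of $R$, so by Fatou's lemma that event has probability zero.
\end{proof}

If a quantity $X_A$ is attached to each interval $A$ of this partition, in a way that commutes with translations, we write
\[
\langle X\rangle:=\E\Big[\sum_{A\,:\,\inf A\in[0,1)}X_A\Big].
\]
Inside the brackets, $i$ denotes the phase of $A$. Let $F$ be a nonnegative or integrable field, jointly stationary with the pattern. Cutting $A$ at the integers and translating each piece into $[0,1)$, we find
\begin{equation}\label{palm}
\E[F]=\Big\langle\int_AF\dd y\Big\rangle .
\end{equation}
From this and the alternation of the phases,
\begin{equation}\label{count}
\langle\one_{i=j}|A|\rangle=\theta_j,\qquad\langle\one_{i=j}\rangle=n\qquad(j=0,1).
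\end{equation}

\begin{lemma}\label{lem:slice}
Let $P_A$ be the mean of $\partial_rU$ on $A$. Then
\begin{equation}\label{slice}
\En_{\rm el}\ge\int_Ir\Big\langle c|A|P_A^2+\frac1{12}u_i(p_i')^2|A|^3\Big\rangle\dd r\ge\int_I\frac a{n^2}\dd r .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:int},
\[
\int_Au_\chi(\partial_rW)^2\dd y=u_i|A|(P_A+b')^2+\tfrac1{12}u_i(p_i')^2|A|^3 .
\]
We use $u_i\ge c$ in the first term and expand the square. The mixed term contributes $2c\,\E\int_Irb'\,\partial_rU\dd r$. This is zero, because $rb'$ is constant and either $b=0$ or $U$ vanishes at both endpoints. The first inequality follows. For the second, H\"older's inequality and \eqref{count} give $\langle\one_{i=j}|A|^3\rangle\ge\theta_j^3/n^2$.
\end{proof}

\section{The limit of small perimeter penalization}\label{sec:limit}

We prove a lower bound in Section \ref{sub:lower} and the matching upper bound in Section \ref{sub:upper}, and combine them in Section \ref{sub:exp}.

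\subsection{Compactness and lower bound}\label{sub:lower}

Let $\gamma_k=\ell_k^3\to0$, and let $\varphi_k\in\mathcal U$ satisfy $J_{\gamma_k}(\varphi_k)\le J_*+C\ell_k^2$. Let $w_k$ attain $D_T(\varphi_k)$. With $\omega$ uniformly distributed on the circle, the fields
\[
\chi_k(r,y):=\varphi_k(r,\omega+\ell_ky),\qquad W_k(r,y):=\ell_k^{-1}w_k(r,\omega+\ell_ky)
\]
are stationary on $(0,1)\times\R$. We put
\[
n_k:=\frac{\ell_k}{2\pi}N_{\varphi_k},\qquad e_k:=\int_0^1r\,\E\big[u_{\chi_k}(\partial_rW_k)^2\big]\dd r .
\]
Then $2n_k(r)$ is the expected number of jumps of $\chi_k(r,\cdot)$ per unit length, and Lemma \ref{lem:id} yields
\begin{equation}\label{lower}
\frac{J_{\gamma_k}(\varphi_k)-J_*}{2\pi\ell_k^2}\ge e_k+2\int_0^1n_k\dd r+\frac c{\ell_k^2}\int_0^1\E\big[(\partial_yW_k-p_{\chi_k})^2\big]\dd r .
\end{equation}

\begin{lemma}\label{lem:comp}
There is a pattern $(\chi,W)$ such that, along a subsequence, $\chi_k\to\chi$ in law in $L^1_{\rm loc}((0,1)\times\R)$ and
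\[
\liminf_ke_k\ge\En_{\rm el},\qquad\liminf_kn_k(r)\ge n(r)\quad\text{for a.e. }r\in I .
\]
\end{lemma}

\begin{proof}
We regard $(\chi_k,W_k)$ as random elements of the Polish space $L^1_{\rm loc}\times(L^2_{\rm loc}/\R)$ over $(0,1)\times\R$. Let $\Omega_R:=(0,1)\times(-R,R)$. By \eqref{lower} and Markov's inequality, with probability at least $1-\epsilon$ we have
\begin{equation}\label{tight}
\int_{\Omega_R}\Big(r(\partial_rW_k)^2+\frac{(\partial_yW_k-p_{\chi_k})^2}{\ell_k^2}\Big)\dd r\dd y+|\partial_y\chi_k|(\Omega_R)\le C_\epsilon R^3
\end{equation}
for all integers $R\ge1$, with $C_\epsilon$ independent of $k$.

Consider a sequence of realizations satisfying \eqref{tight}, with $k\to\infty$. By Rellich's theorem, a subsequence of $W_k$ converges in $L^2_{\rm loc}/\R$. Since $f\chi_k=p_0-\partial_yW_k+o(1)$ in $L^2_{\rm loc}$, the mollification of $\chi_k$ in $y$ at any fixed scale $\tau<1$ converges as well. It differs from $\chi_k$ in $L^1(\Omega_R)$ by at most $\tau|\partial_y\chi_k|(\Omega_{R+1})$. Hence $\chi_k$ converges in $L^1_{\rm loc}$. For fixed $k$, all realizations lie in a continuous image of the circle. The laws are therefore tight.

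By the theorems of Prokhorov and Skorokhod, we may assume that $(\chi_k,W_k)$ converges almost surely to a stationary pair $(\chi,W)$. The last term of \eqref{lower} gives $\partial_yW=p_\chi$. Since $\E[\partial_yW_k]=0$, it also gives $\E[p_\chi]=0$, that is, $\E[\chi]=\theta$ on $(0,1)$. Thus $\chi=\theta$ and $\partial_yW=0$ for $r\notin I$.

On any subsequence of realizations with bounded elastic energy in $\Omega_R$, we have $\sqrt{ru_{\chi_k}}\,\partial_rW_k\rightharpoonup\sqrt{ru_\chi}\,\partial_rW$ in $L^2(\Omega_R)$. Fatou's lemma gives $\liminf e_k\ge\En_{\rm el}$ and $W\in W^{1,2}_{\rm loc}((0,1)\times\R)$. In particular the trace $W(r_-,\cdot)$ is constant. We normalize it to be zero, which is compatible with translations.

Along a further subsequence, for a.e.\ $r$, almost surely $\chi_k(r,\cdot)\to\chi(r,\cdot)$ in $L^1(0,1)$. Lower semicontinuity of the variation and Fatou's lemma give the last assertion.
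\end{proof}

\subsection{Upper bound}\label{sub:upper}

We call a deterministic pair $(\chi,W)$ on $I\times\R$ a \emph{periodic competitor} if it is periodic in $y$, if $\chi\in\{0,1\}$ is $BV$ and $W$ is $W^{1,2}$ on bounded subsets, and if $\partial_yW=p_\chi$.

\begin{lemma}\label{lem:per}
For every periodic competitor,
\[
\limsup_{\gamma\to0}\gamma^{-2/3}(\min J_\gamma-J_*)\le2\pi\,\En(\chi,W).
\]
\end{lemma}

\begin{proof}
Let $R$ be the period. By periodicity $\chi(r,\cdot)$ has mean $\theta(r)$, so $|\partial_yW|$ has mean $2H$ and $W$ is constant at each tip. We extend $W$ by these constants and $\chi$ by $\theta$. Choose integers $N\ge3$ such that $\ell:=2\pi/(NR)$ satisfies $\ell^3/\gamma\to1$, and set
\[
\varphi(r,\omega):=\chi(r,\omega/\ell),\qquad w(r,\omega):=\ell\,W(r,\omega/\ell).
\]
Then $\varphi\in\mathcal U$, $\partial_\omega w=p_\varphi$, $g(\varphi-\theta)=0$, and \eqref{bend} is an equality. The radial variation of $\varphi$ and its trace on $\partial S$ are bounded independently of $\ell$. Hence \eqref{id} gives
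\[
J_\gamma(\varphi)\le J_*+2\pi\ell^2\En_{\rm el}+\gamma\Big(\frac{4\pi}\ell\int_In\dd r+C\Big).\qedhere
\]
\end{proof}

The energy of a pattern does not directly control the variation of $\chi$ in $r$. We therefore need the following approximation.

\begin{lemma}\label{lem:approx}
For every pattern $(\chi,W)$, the infimum of $\En$ over periodic competitors is at most $\En(\chi,W)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an interpolation.} Let $1/\epsilon\in\mathbb N$ and $y_k:=k\epsilon$. Let $Y$ be continuous, with $p_1\le\partial_yY\le p_0$ and $Y(\cdot,y_k)\in W^{1,2}(I)$ for all $k$. Define $\mu_k(r)\in[0,1]$ by
\[
Y(r,y_{k+1})-Y(r,y_k)=\epsilon(p_0-f\mu_k).
\]
In the cell $[y_k,y_{k+1})$, let $\tilde\chi(r,\cdot)$ be the indicator of the interval of length $\epsilon\mu_k$ that starts at $y_k+\epsilon\mu_{k+1}(1-\mu_k)$. Let $\tilde Y$ solve $\partial_y\tilde Y=p_{\tilde\chi}$ and agree with $Y$ at the nodes $y_k$.

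The endpoints of these intervals are $W^{1,2}$ functions of $r$, so $\tilde\chi$ is $BV$ on bounded subsets. It has at most three jumps per cell. As $f$ is bounded below on $I$,
\begin{equation}\label{interp}
|\partial_r\tilde Y(r,y)|\le C\Big(1+\sum_{j=0}^2|\partial_rY(r,y_{k+j})|\Big)\qquad\text{for }y\in[y_k,y_{k+1}),
\end{equation}
with $C$ independent of $\epsilon$.

\emph{Step 2: convergence as $\epsilon\to0$.} Take $Y=U$. By stationarity, for every fixed $y$ we have $U(\cdot,y)\in W^{1,2}(I)$ almost surely, with a law independent of $y$. Let $\En_\epsilon$ be the expected energy of $(\tilde\chi,\tilde U+b)$ in $I\times[0,1)$.

The interpolation reproduces every cell without jumps. It also reproduces a cell with a single jump, if the last phase continues through the next cell. So for a.e.\ $r$, almost surely, $(\tilde\chi,\tilde U)=(\chi,U)$ for $y\in[-1,2]$ once $\epsilon$ is small. Moreover $\partial_r\tilde U=\partial_rU$ a.e.\ on $\{\tilde U=U\}$. By \eqref{interp} and stationarity, the functions $(\partial_r\tilde U+b')^2$ are uniformly integrable, so the elastic energy converges.

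If $\chi(r,\cdot)$ has no jump in $(y_{k-1},y_{k+1})$, then $\tilde\chi(r,\cdot)$ has none in $[y_k,y_{k+1})$. Hence the number of jumps of $\tilde\chi$ in $[0,1)$ is at most six times that of $\chi$ in $[-1,2]$. By dominated convergence, $\En_\epsilon\to\En(\chi,W)$.

\emph{Step 3: periodization.} Fix $\epsilon$. For an integer $R$ and $0\le y\le R$, put $D(y):=\min\{y,R-y\}$ and
\[
Y:=\max\{-HD,\min\{U,HD\}\},
\]
and extend $Y$ with period $R$. Since $H\le\min\{p_0,-p_1\}$, Step 1 applies, and $(\tilde\chi,\tilde Y+b)$ is almost surely a periodic competitor. For $0\le y\le R$,
\[
|\partial_rY|\le|\partial_rU|+|H'|\,|U|/H ,
\]
and the right-hand side is stationary and square integrable by \eqref{hardy}. By \eqref{interp}, the energies of the unit slices $\{r\}\times[j,j+1)$, $0\le j<R$, are then uniformly integrable for the product of $\mathrm dr$ and the probability measure.

For $1\le j\le R-3$, such a slice coincides with that of Step 2, unless $|U|>HD$ at a node in $[j-1,j+3]$. The product measure of this event tends to zero as $D(j)\to\infty$. Thus the expected energy per unit length tends to $\En_\epsilon$ as $R\to\infty$. It remains to pick a realization whose energy does not exceed the expectation.
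\end{proof}

\subsection{The energy expansion}\label{sub:exp}

We can now determine the effect of the perimeter on the minimal energy.

\begin{theorem}\label{thm:exp}
Let $c,m\in(0,1)$, $\sigma\ge0$ and $\beta\ne\beta_0$. The energy $\En$ attains its minimum over patterns. With $\Lambda:=2\pi\min\En$,
\[
\min_{\mathcal U}J_\gamma=J_*+\Lambda\gamma^{2/3}+o(\gamma^{2/3})\qquad\text{as }\gamma\to0,
\]
and
\[
0<6\pi\int_Ia^{1/3}\dd r\le\Lambda\le\Lambda_*:=6\pi|I|\,\bar a^{1/3}.
\]
Minimizers $\varphi_\gamma$ of $J_\gamma$ satisfy $\gamma^{1/3}\Per(\{\varphi_\gamma=1\})\to\frac23\Lambda$, and every pattern obtained from them by Lemma \ref{lem:comp} minimizes $\En$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:per} and \ref{lem:approx} give $\limsup\gamma^{-2/3}(\min J_\gamma-J_*)\le2\pi\inf\En$. Along any sequence $\gamma_k\to0$, Lemma \ref{lem:comp}, \eqref{lower} and Fatou's lemma provide a subsequence and a pattern with $\liminf\gamma_k^{-2/3}(\min J_{\gamma_k}-J_*)\ge2\pi\En$. This pattern is therefore a minimizer, and the expansion holds. The bounds on $\Lambda$ follow from \eqref{Ewedge}, \eqref{slice} and $a/n^2+2n\ge3a^{1/3}$.

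Finally, for every $\lambda>0$,
\[
\min J_{\lambda\gamma}-\min J_\gamma\le(\lambda-1)\gamma\Per(\{\varphi_\gamma=1\}).
\]
We divide by $\gamma^{2/3}$, let $\gamma\to0$, and then let $\lambda\to1$ from both sides.
\end{proof}

\begin{remark}
The lower bound on $\Lambda$ corresponds to using the best spacing $a(r)^{-1/3}$ at every radius. The upper bound corresponds to one spacing for all radii. The two differ unless $a$ is constant, so an argument on single circles cannot decide whether the wedge pattern is optimal.
\end{remark}

\section{Crystallization of the fibres}\label{sec:cryst}

\subsection{A calibration for the wedge pattern}

On $I$, let $h:=LH/2$ be the amplitude of $W_*$, and let $\kappa_i:=p_i'/p_i$. From $h=L\theta_i|p_i|/2$ we get
\begin{equation}\label{kappa}
\kappa_i=\frac{h'}h-\frac{\theta_i'}{\theta_i},\qquad\theta_0\kappa_0+\theta_1\kappa_1=\frac{h'}h .
\end{equation}
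Consider $j\in\{0,1\}$ and $\alpha\in C^1(I)$ such that
\begin{equation}\label{alpha}
\alpha=O(|r-r_\pm|^{-1})\ \text{ at each tip }r_\pm,\qquad\alpha\to0\ \text{ at $r_+$ if it is not a tip}.
\end{equation}
To these data we associate
\begin{align*}
Q(\eta,v)&:=cr\eta^2-2\alpha\eta v-\alpha'v^2,\\
K_i&:=\tfrac13L\theta_ih^2\big(ru_i\kappa_i^2-2\alpha\kappa_i-\alpha'\big)\ \ge\ \tfrac13L\theta_ih^2\,Q(\kappa_i,1),\\
\zeta(r)&:=2\int_{r_-}^r\Big(\frac a{\bar a}-1\Big)\dd r-\frac{2L}3\alpha h^2 .
\end{align*}
The function $\zeta$ tends to zero at both endpoints of $I$. By \eqref{a} and \eqref{kappa},
\begin{equation}\label{K}
K_0+K_1=\frac a{\bar a}-\frac L3(\alpha h^2)'=1+\frac{\zeta'}2 .
\end{equation}
For $t>0$ and $v,\eta\in\R$, we finally put
\begin{align*}
\Delta_i&:=K_i(t-1)^2(t+2)+L\theta_ih^2\,t\,Q(\eta,v),\\
\mathcal R_i&:=\one_{i=j}\,\zeta'\Big(t-1+\frac1\pi\cos\pi v\,\sin\pi t\Big)-\theta_i\,\zeta\,(\eta-\kappa_iv)\sin\pi v\,\sin\pi t .
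\end{align*}

\begin{definition}
The pair $(j,\alpha)$ is a \emph{calibration} if, for every $r\in I$, the form $Q$ is positive definite and $|\mathcal R_i|\le\frac12\Delta_i$ for $i=0,1$ and all $t>0$, $v,\eta\in\R$.
\end{definition}

\begin{lemma}\label{lem:cal}
Suppose that a calibration exists. Then $\min\En=3|I|/L$, and for every minimizing pattern, $\chi$ is almost surely a translate of $\chi_*$ in $y$.
\end{lemma}

\begin{proof}
Let $(\chi,W)$ be a pattern and set $V:=U/h$. We describe an interval $A$ of phase $i$ by three numbers: its length is $L\theta_it$, the mean of $U$ on it is $hv$, and $P_A=h\eta$. By Lemma \ref{lem:int}, on $A$ we have
\begin{equation}\label{param}
U=h(v+\tau),\qquad\partial_rU=h(\eta+\kappa_i\tau),
\end{equation}
where $\tau\in(-t,t)$ is an affine function of $y$ with slope $2(-1)^i/(L\theta_i)$. By \eqref{count}, $\langle\one_{i=0}\,t\rangle=\langle\one_{i=1}\,t\rangle=1/L$. Lemma \ref{lem:slice} states that $\En\ge\int_Ie\dd r$, where
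\[
e(r):=\Big\langle L\theta_ih^2r\Big(ct\eta^2+\frac13u_i\kappa_i^2t^3\Big)\Big\rangle+2n .
\]
For a.e.\ $r$, both $e$ and $\E[U^2]$ are finite, and so is $\langle1+t^3+tv^2+t\eta^2\rangle$. This makes all the sums below absolutely convergent.

\emph{Step 1: the first total derivative.} The function $\E[U^2]$ is locally absolutely continuous. By \eqref{palm} and \eqref{param},
\[
\big(\alpha\E[U^2]\big)'=\Big\langle L\theta_ih^2\Big(t(\alpha'v^2+2\alpha v\eta)+\frac{t^3}3(\alpha'+2\alpha\kappa_i)\Big)\Big\rangle .
\]
We subtract this from $e$ and use $t^3=(t-1)^2(t+2)+3t-2$, followed by \eqref{K}:
\begin{equation}\label{step1}
\begin{split}
e-\big(\alpha\E[U^2]\big)'&=\langle\Delta_i\rangle+(K_0+K_1)\Big(\frac3L-2n\Big)+2n\\
&=\langle\Delta_i\rangle+\frac3L+\frac{\zeta'}{2L}+\zeta'\big\langle\one_{i=j}(t-1)\big\rangle .
\end{split}
\end{equation}
The last term equals $\zeta'(1/L-n)$. It is what a pattern may gain by changing its number of fibres.

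\emph{Step 2: the second total derivative.} By \eqref{kappa} and \eqref{param}, on $A$ we have $\partial_rV=\eta-\kappa_iv-(\theta_i'/\theta_i)V$. In both phases $\theta_i'/\theta_i=\frac12L\theta_0'\,\partial_yV$. Hence $V$ solves the forced Burgers equation
\begin{equation}\label{burgers}
\partial_rV+\frac{L\theta_0'}2\,V\partial_yV=\eta-\kappa_iv .
\end{equation}
The function $\Psi:=L^{-1}\E[\cos\pi V]$ is bounded and locally absolutely continuous. The field $\sin(\pi V)V\partial_yV$ is the $y$-derivative of an integrable stationary field, so its expectation is zero. Thus \eqref{burgers} and \eqref{palm} give
\begin{equation}\label{Psi1}
\Psi'=-\big\langle\theta_i(\eta-\kappa_iv)\sin\pi v\,\sin\pi t\big\rangle .
\end{equation}
Likewise, $0=\E[\partial_y\sin\pi V]=2\langle(-1)^i\cos\pi v\,\sin\pi t\rangle$, and therefore
\begin{equation}\label{Psi2}
\Psi=\frac1\pi\big\langle\theta_i\cos\pi v\,\sin\pi t\big\rangle=\frac1\pi\big\langle\one_{i=j}\cos\pi v\,\sin\pi t\big\rangle .
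\end{equation}
Combining \eqref{step1}, \eqref{Psi1} and \eqref{Psi2}, we arrive at the identity
\[
e=\frac3L+\langle\Delta_i+\mathcal R_i\rangle+\Big(\alpha\E[U^2]-\zeta\Psi+\frac\zeta{2L}\Big)' .
\]
By \eqref{hardy} and \eqref{alpha}, the function being differentiated tends to zero at both endpoints. Integrating over compact subintervals which exhaust $I$, we conclude that
\[
\En\ge\frac{3|I|}L+\frac12\int_I\langle\Delta_i\rangle\dd r .
\]
In view of \eqref{Ewedge}, this proves the first assertion.

\emph{Step 3: the equality case.} For a minimizer, almost surely and for a.e.\ $r$, every interval has $\Delta_i=0$, that is, $t=1$ and $v=\eta=0$. So there is $y_0(r)$ such that
\[
(\chi,U,\partial_rU)(r,y)=(\chi_*,W_*,\partial_rW_*)(r,y-y_0(r)).
\]
Let $\hat U(r)$ and $\hat W_*(r)$ be the first Fourier coefficients of $U(r,\cdot)$ and $W_*(r,\cdot)$ on $(0,L)$. They are absolutely continuous in $r$. Moreover $\hat W_*\ne0$ on $I$, because the first coefficient of $\partial_yW_*=f(\theta-\chi_*)$ is a nonzero multiple of $\sin\pi\theta$. With $\xi:=\exp(-2\pi\sqrt{-1}\,y_0/L)$, we have both $\hat U=\xi\hat W_*$ and $\hat U'=\xi\hat W_*'$ a.e. Hence $\xi=\hat U/\hat W_*$ has derivative zero, and $y_0$ is constant modulo $L$.
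\end{proof}

\subsection{Construction of calibrations}

The simplest choice makes $\zeta$ vanish. It leads to a Riccati inequality for an explicit function of one variable.

\begin{lemma}\label{lem:ric}
A calibration exists if
\begin{equation}\label{ric}
\alpha'+\frac{\alpha^2}{cr}<0\quad\text{on }I,\qquad\text{where}\quad\alpha(r):=\frac{12}{H(r)^2}\int_{r_-}^r(a-\bar a)\dd r .
\end{equation}
For fixed $m\in(0,1)$ and $\beta\ne1$, this holds for all $c$ sufficiently close to $1$.
\end{lemma}

\begin{proof}
This $\alpha$ satisfies \eqref{alpha}. Since $Lh^2/3=H^2/(12\bar a)$, it gives $\zeta=0$ and thus $\mathcal R_i=0$. Inequality \eqref{ric} says that $Q$ is positive definite.

Let now $c\to1$, so that $\beta_0\to1$. The two radii at which $\beta c+B/r^2$ equals $c^2$ and $1$ have ratio tending to one. By the mass constraint, both tend to $r_*:=\sqrt m$ if $\beta<1$, and to $r_*:=\sqrt{1-m}$ if $\beta>1$. In particular both endpoints of $I$ are tips. On $I$,
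\[
z'=\frac{\beta c-z^2}{rz}\to\frac{\beta-1}{r_*}
\]
uniformly, and the higher derivatives of $z$ remain bounded. With $\delta:=|I|$, it follows that $(1-c)/\delta\to|\beta-1|/r_*$.

We regard all quantities as functions of $X:=(r-r_-)/\delta$ and put $q:=r_*|\beta-1|$. In $C^2([0,1])$, the function $\theta$ converges to $X$ or to $1-X$, while $|p_i'|$ and $f/\delta$ converge to $q$. Hence $12a\to r_*q^2(X^3+(1-X)^3)$ and
\[
\frac H\delta\to qX(1-X),\qquad\frac{12}\delta\int_{r_-}^r(a-\bar a)\dd r\to r_*q^2X(1-X)\Big(\frac12-X\Big).
\]
Both left-hand sides vanish at $X=0$ and $X=1$, so we may divide them by $X(1-X)$ at the cost of one derivative. Thus
\[
\alpha=\frac{r_*}\delta\,\frac{G(X)}{X(1-X)},\qquad G\to\frac12-X\quad\text{in }C^1([0,1]),
\]
and, uniformly in $X$,
\[
\frac{\delta^2X^2(1-X)^2}{r_*}\Big(\alpha'+\frac{\alpha^2}{cr}\Big)=X(1-X)\frac{\mathrm dG}{\mathrm dX}-(1-2X)G+\frac{r_*}{cr}G^2\to-\frac14 .\qedhere
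\]
\end{proof}

When one phase is dilute, \eqref{ric} may fail. We then use the second total derivative, which allows any contrast.

\begin{lemma}\label{lem:dilute}
Fix $c\in(0,1)$ and $\beta$. A calibration exists if $\beta>c$ and $m$ is sufficiently small, and if $\beta<1/c$ and $m$ is sufficiently close to $1$.
\end{lemma}

\begin{proof}
Let $j$ be the majority phase, so $j=0$ in the first case and $j=1$ in the second. Since $\beta_0\to c$ as $m\to0$ and $\beta_0\to1/c$ as $m\to1$, the core has phase $j$. On $I$,
\[
z^2=\beta c+(u_j^2-\beta c)\,r_-^2/r^2 .
\]
Thus $\theta$ is a function of $r/r_-$ which does not depend on $m$, and the mass constraint forces $r_-\to1$. So $I=(1-\delta,1)$ with $\delta\to0$, and $r_+=1$ is not a tip.

Below, $C$ depends only on $c$ and $\beta$, and $d:=r-r_-$. The derivatives of $z,\theta,p_i,a$ on $I$ are bounded independently of $\delta$. Moreover,
\[
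p_j(r_-)=0,\qquad p_j'(r_-)=r_-(\beta c-u_j^2)/u_j^2,
\]
and the last number stays away from zero. Hence, for small $\delta$,
\[
\Big|\frac a{\bar a}-1\Big|\le C\delta,\quad\frac1C\le L\le C,\quad\frac dC\le h\le Cd,\quad|h'|\le C,\quad\theta_j\ge\frac12,\quad d\,\kappa_j\ge\frac12 .
\]

We choose
\[
\alpha:=\frac\delta d-1 .
\]
It satisfies \eqref{alpha}, $0\le\alpha\le\delta/d$ and $\alpha'=-\delta/d^2$. Therefore
\begin{equation}\label{zeta}
|\zeta'|\le C\delta,\qquad|\zeta|\le C\delta d,
\end{equation}
and
\[
d^2Q(\eta,v)\ge\frac{cr}2d^2\eta^2+\Big(\delta-\frac{2\delta^2}{cr}\Big)v^2\ge\frac1C\big(d^2\eta^2+\delta v^2\big).
\]
Applying this also to $Q(\kappa_i,1)$, we get
\begin{equation}\label{coer}
\Delta_i\ge\frac{\theta_i}C\Big((d^2\kappa_i^2+\delta)(t-1)^2+td^2\eta^2+\delta tv^2\Big).
\end{equation}

To estimate $\mathcal R_i$, we use that for all $t>0$
\[
|\sin\pi t|\le\pi\min\{t,|t-1|\}\le\pi\sqrt{2t}\,|t-1|,\qquad\Big|t-1+\frac{\sin\pi t}\pi\Big|\le\frac\pi2(t-1)^2,
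\]
and that $|\sin\pi v|$ and $|1-\cos\pi v|$ are at most $\pi|v|$. By \eqref{zeta}, the first term of $\mathcal R_j$ is bounded in modulus by
\[
C\delta\big((t-1)^2+\sqrt t\,|v|\,|t-1|\big)\le C\sqrt\delta\,\big((t-1)^2+\delta tv^2\big)\le C\sqrt\delta\,\Delta_j .
\]
For either phase, the second term of $\mathcal R_i$ is bounded in modulus by
\[
C\sqrt\delta\,\theta_i\Big(\sqrt t\,d|\eta|\cdot\sqrt\delta\,|t-1|+\sqrt{\delta t}\,|v|\cdot d|\kappa_i|\,|t-1|\Big),
\]
which is at most $C\sqrt\delta\,\Delta_i$ by \eqref{coer}. Hence $|\mathcal R_i|\le\frac12\Delta_i$ for small $\delta$.
\end{proof}

\subsection{The shape and the number of the fibres}

We now return to the rod and state the main result.

\begin{theorem}\label{thm:cryst}
Let $\sigma\ge0$, and fix $c,m,\beta$ in one of the following ranges, where $m_0,m_1,c_0\in(0,1)$ are suitable thresholds:
\begin{itemize}
\item[(a)] stiff peripheral fibres: $\beta>c$ and $m<m_0(c,\beta)$;
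\item[(b)] soft peripheral grooves: $\beta<1/c$ and $m>m_1(c,\beta)$;
\item[(c)] low contrast: $\beta\ne1$ and $c>c_0(m,\beta)$;
\item[(d)] any values with $\beta\ne\beta_0$ for which \eqref{ric} holds.
\end{itemize}
Let $\varphi_\gamma$ be a minimizer of $J_\gamma$. Then, as $\gamma\to0$,
\begin{gather}
J_\gamma(\varphi_\gamma)=J_*+6\pi|I|\,\bar a^{1/3}\gamma^{2/3}+o(\gamma^{2/3}),\label{c1}\\
\gamma^{1/3}N_{\varphi_\gamma}\to2\pi\bar a^{1/3}\,\one_I\quad\text{in }L^1(0,1).\label{c2}
\end{gather}
Moreover, with $\chi_*$ the wedge pattern \eqref{wedge}, for every $R>0$,
\begin{equation}\label{c3}
\int_0^{2\pi}\min_{y_0\in\R}\int_0^1\!\!\int_{-R}^R\big|\varphi_\gamma(r,\omega+\gamma^{1/3}y)-\chi_*(r,y-y_0)\big|\dd y\dd r\dd\omega\to0 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:ric} and \ref{lem:dilute} a calibration exists. Theorem \ref{thm:exp} and Lemma \ref{lem:cal} then give \eqref{c1}.

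It suffices to prove the other two claims along a subsequence of an arbitrary sequence $\gamma_k\to0$. Take the subsequence of Lemma \ref{lem:comp}. Its limit pattern is a minimizer, so $\chi$ is almost surely a translate of $\chi_*$, and $n=1/L$ on $I$. The minimum in \eqref{c3} is a bounded continuous function of $\chi_k$ which vanishes on these translates. Hence \eqref{c3} follows from the convergence in law.

By \eqref{lower}, \eqref{c1} and $\liminf e_k\ge\En_{\rm el}$, we have $\limsup\int_0^1n_k\dd r\le|I|/L$. On the other hand $\liminf n_k\ge\one_I/L$ a.e., so $\int_0^1(\one_I/L-n_k)_+\dd r\to0$ by dominated convergence. These two facts give \eqref{c2}.
\end{proof}

\begin{remark}
The constant $\bar a$ is exact throughout these ranges. By the computations in Lemmas \ref{lem:ric} and \ref{lem:dilute}, it tends to
\[
\frac{(\beta-c)^2}{12c}\ \text{ as }m\to0,\qquad\frac{(1-\beta c)^2}{12}\ \text{ as }m\to1,\qquad\frac{r_*^3(\beta-1)^2}{24}\ \text{ as }c\to1 .
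\]
In case (a), each limiting fibre has its tip on the circle $r=r_-$ and widens towards $\partial S$, with angular width $\gamma^{1/3}L\theta(r)$. In case (c), the limiting interface is a zigzag around the circle $r=r_*$.
\end{remark}

\section{Branching of the fingers}\label{sec:branch}

Crystallization does not hold for all parameters. If the mixing zone comes close to the centre, it pays to drop every second finger there.

\begin{lemma}\label{lem:branch}
Let $2r_-\le\rho\le r_+$, and let $M$ be the supremum of $|\beta|c/z^2$ on $I\cap(0,2\rho)$. If $3200(1+M)^2\rho^3<\bar a$, then $\Lambda<\Lambda_*$.
\end{lemma}

\begin{proof}
Let $\lambda(r)$ equal $1$ for $r\le\rho$ and $0$ for $r\ge2\rho$, and be affine in between. For $r\in I$, let $\chi(r,\cdot)$ vanish exactly on the intervals with midpoints $(k+\frac12)L$ and lengths $L\theta_0(1+(-1)^k\lambda)$, $k\in\mathbb Z$. These intervals are disjoint. With $W:=\int_{L/2}^yp_\chi\dd y$ we obtain a periodic competitor of period $2L$, which agrees with the wedge pattern for $r\ge2\rho$.

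For $L/2\le y\le5L/2$ we have $W=p_1(y-L/2)+fZ$, where $Z(r,y)$ is the length of the soft part of $(L/2,y)$. It satisfies
\[
0\le Z\le2L\theta_0,\qquad|\partial_rZ|\le2L(|\theta_0'|+\theta_0|\lambda'|).
\]
Let $r<2\rho$. Since $(rz)'=\beta c/z$, we have $|(r^2z)'|\le(1+M)rz$. Together with $f\theta_0=-p_1\le r^2$, this gives
\[
|p_1'|\le(3+M)r,\qquad|f'|\theta_0\le(1+M)r,\qquad f|\theta_0'|\le(4+2M)r .
\]
As $r|\lambda'|\le2$, we conclude that $|\partial_rW|\le20(1+M)Lr$. The elastic energy of the region $r<2\rho$ is therefore at most $1600(1+M)^2L^2\rho^4$.

The number of jumps per unit length is at most $2/L$, and equals $1/L$ on $(r_-,\rho)$. Hence
\[
\En(\chi,W)\le\frac{3|I|}L+1600(1+M)^2L^2\rho^4-\frac\rho{2L}<\frac{3|I|}L,
\]
and Lemma \ref{lem:per} applies.
\end{proof}

\begin{theorem}\label{thm:branch}
Let $\sigma\ge0$, and assume one of the following:
\begin{itemize}
\item[(a)] $\beta\le0$, and $c$ is sufficiently small, depending on $m$ and $\beta$;
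\item[(b)] $\beta\ne\beta_0$ is sufficiently close to $\beta_0$, depending on $c$ and $m$.
\end{itemize}
Then $\Lambda<\Lambda_*$, and minimizers $\varphi_\gamma$ of $J_\gamma$ satisfy
\begin{equation}\label{branch}
\liminf_{\gamma\to0}\ \gamma^{1/3}\inf_{N\ge0}\int_I|N_{\varphi_\gamma}(r)-N|\dd r>0 .
\end{equation}
\end{theorem}

\begin{proof}
To prove $\Lambda<\Lambda_*$ we apply Lemma \ref{lem:branch} with a small fixed $\rho$. It suffices to check, in each of the two limits, that $r_-\to0$, that $M$ stays bounded uniformly in small $\rho$, and that $r_+$ and $\bar a$ stay away from zero.

In case (a), $\theta$ is nonincreasing with mean $m$. Therefore $r_+^2\ge m$, $\theta(1)\le m$, and $\theta(r)\ge m-r^2$. The second inequality gives $z(1)\le c/(1-m)$, so
\[
r_-^2\le B\le z(1)^2-\beta c\to0\qquad\text{as }c\to0 .
\]
Let $r\in I$ with $r^2\le m/2$. Then $r^2z^2\ge|\beta|c(r_+^2-r^2)\ge|\beta|cr^2$, so $M\le1$ whenever $8\rho^2\le m$. Also $p_1'=rz+r\beta c/z-2r\le-r$ and $\theta\ge m/2$. Thus $a\ge m^3r^3/96$ at these radii, which bounds $\bar a$ from below.

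In case (b), let $\beta\to\beta_0$. The mean of $\theta$ is continuous in $(\beta,B)$ and monotone in $B$, and for $\beta=\beta_0$ it equals $m$ only at $B=0$. Hence $B\to0$. Since $c^2<\beta_0c<1$, we get $r_-\to0$, and $r_+=1$ eventually. Moreover $z\to\sqrt{\beta_0c}$ in $C^1_{\rm loc}((0,1])$, so $a$ converges locally uniformly to a positive multiple of $r^3$. Finally $M\le|\beta|/c$.

Suppose now that \eqref{branch} fails. The functions $n_k$ of Section \ref{sub:lower} are bounded in $L^1$. So along some sequence $\gamma_k\to0$ they converge to a constant $\nu$, in $L^1(I)$ and a.e.\ on $I$. The limit pattern of Lemma \ref{lem:comp} has $n\le\nu$. By \eqref{lower} and \eqref{slice},
\[
\frac\Lambda{2\pi}\ge\int_I\frac a{n^2}\dd r+2\nu|I|\ge|I|\Big(\frac{\bar a}{\nu^2}+2\nu\Big)\ge\frac{\Lambda_*}{2\pi},
\]
which is a contradiction.
\end{proof}

\section*{Conclusions}

For a circular rod made of two materials, a small perimeter penalization selects among the optimal laminates through a variational problem on a strip. We solved this problem exactly in three open ranges of parameters. There the optimal designs crystallize into equally spaced wedges, whose number is asymptotic to $2\pi(\bar a/\gamma)^{1/3}$. In two other ranges the optimal designs branch. Both morphologies computed in \cite{DMW} thus occur for global minimizers of the model.

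Some questions remain open. The periodicity in \eqref{c3} is asymptotic and local in the angle, and we do not know whether minimizers have an exact dihedral symmetry for $\gamma>0$. We have not located the transition between crystallization and branching. In particular, for the values $c=0.1$ and $m\approx0.51$ used in \cite{DMW}, Theorem \ref{thm:exp} applies, but we do not decide which alternative holds. Finally, we have not treated the single value $\beta=\beta_0$, nor off-centre designs when $\beta<0$.

\end{document}
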